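# On the bisection width of de Bruijn and shuffle-exchange networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constants of the bisection width and cutwidth of the de Bruijn, Kautz and shuffle-exchange networks, and of the treewidth of the first two. The lower bounds come from an equality for the difference of two Perron-Frobenius eigenvalues, whereas earlier work routed paths between all pairs of vertices. We also settle the order of the least ratio of edge expansion to spectral gap for doubly stochastic matrices.

## I. Introduction

Two standard measures of the connectivity of a network are its bisection width and its cutwidth. They govern communication time and layout area; see [2]. For the hypercube both are known exactly, and for the butterfly the leading constant of the bisection width was found in [3]. For the de Bruijn and shuffle-exchange networks on $N$ vertices, the order $N/\log N$ is classical, but to our knowledge the constants have remained open.

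Consider the binary de Bruijn network of dimension $n$. Routing arguments show that a bisection cuts at least $2^n/n$ edges [2], [4]. Feldmann et al. [5] constructed, for infinitely many $n$, bisections with about $(2\ln 2)\,2^n/n$ edges. In this note we show that their constant is the true one. More generally, for the de Bruijn network on a fixed alphabet of $d\ge2$ letters, the bisection width, cutwidth and treewidth satisfy

$$\mathrm{bw}\sim \ln 2\cdot\frac{d^{n+1}}{n},\qquad \mathrm{cw}\sim\frac2e\cdot\frac{d^{n+1}}{n},\qquad \mathrm{tw}\sim\frac2e\cdot\frac{d^{n}}{n}.$$

For the shuffle-exchange network we obtain $\mathrm{bw}\sim(\ln2)\,2^n/n$ and $\mathrm{cw}\sim(2/e)\,2^n/n$.

The main idea comes from the work of Karmakar and Bhatnagar [1] on risk-sensitive reinforcement learning. To compare the largest eigenvalues $\lambda,\mu$ of non-negative matrices $A,B$, they use the *equality*

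$$\lambda-\mu=\frac{\langle (A-B)x_A,\,x_{B^T}\rangle}{\langle x_A,\,x_{B^T}\rangle},\tag{1}$$

where $x_A$ is a Perron-Frobenius eigenvector of $A$. They then estimate the entries of the eigenvector through a power of the matrix.

We take $A$ to be the random walk on the network and obtain $B$ by weakening the arcs that cross a cut. If the cut is small, (1) keeps $\mu$ close to $1$. If the cut is balanced, the walk cannot stay long on either side, which keeps $\mu$ away from $1$. Together these two estimates give the sharp constant.

Section II fixes notation, and Section III explains why the earlier methods stop short. Section IV proves the new bounds for general Markov chains. Section V applies them to the networks and gives matching constructions. Section VI treats a question of Mehta and Schulman [8], and Section VII concludes.

## II. Preliminaries and Background

Let $P=[p_{ij}]$ be an irreducible stochastic matrix on a finite set $V$, with stationary row vector $\pi$. Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the column of ones. For $S\subseteq V$ put

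$$Q(S)=\sum_{i\in S,\,j\notin S}\pi_ip_{ij},\qquad \phi(P)=\min_{0<\pi(S)\le1/2}\frac{Q(S)}{\pi(S)}.$$

The number $\phi(P)$ is the *edge expansion*. Stationarity gives $Q(S)=Q(S^c)$. The *flow* of a partition $S_1,\dots,S_k$ is $F=\sum_aQ(S_a)$, the probability that the stationary chain changes part in one step.

We write $r(B)$ for the spectral radius. Any non-negative matrix $B$ has non-negative left and right eigenvectors for $r(B)$. Let $P_S$ be $P$ with all entries outside $S\times S$ set to zero, and let $\mu_S=r(P_S)$. The eigenvectors of $P_S$ are always chosen with support in $S$. Our assumption on the chain is the following.

$(\star)$ There are an integer $m\ge1$ and a number $\kappa\ge1$ such that $\kappa^{-1}\pi_j\le P^m(i,j)\le\kappa\pi_j$ for all $i,j$.

We now define the networks. Fix a strongly connected aperiodic digraph $H$ with $|H|$ vertices and all in- and out-degrees equal to $d\ge2$. Loops are allowed and parallel arcs are not. The vertices of $G_n$ are the words $w_1\cdots w_n$ that are walks in $H$, so there are $N=|H|d^{n-1}$ of them. Each walk $w_1\cdots w_{n+1}$ gives an arc from $w_1\cdots w_n$ to $w_2\cdots w_{n+1}$. Thus the arcs of $G_n$ are the vertices of $G_{n+1}$.

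If $H$ is complete with loops on $d$ vertices, $G_n$ is the de Bruijn network $B(d,n)$. If $H$ is complete without loops on $d+1$ vertices, $G_n$ is the Kautz network. The shuffle-exchange network $SE_n$ has vertex set $\{0,1\}^n$. A shuffle edge joins each word $w$ to its cyclic left shift $\sigma w$, and an exchange edge joins two words that differ only in the last letter.

Let $c(S)$ count the edges between $S$ and $S^c$, with multiplicity and ignoring direction. Double edges occur only at words of period two, so merging them changes $c(S)$ by $O(1)$. We use the following widths.

- The *bisection width* bw is the least $c(S)$ with $|S|=\lfloor N/2\rfloor$.
- The *cutwidth* cw is the minimum, over orderings of the vertices, of the largest $c(S)$ over initial segments $S$.
- A tree decomposition assigns a bag of vertices to each node of a tree, so that the ends of every edge share a bag and the bags containing any given vertex form a subtree. The *treewidth* tw is the least possible size of the largest bag, minus one. The *pathwidth* pw is defined in the same way with the tree required to be a path.

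The random walk along the arcs of $G_n$ has uniform $\pi$, and

$$c(S)=2dN\,Q(S).\tag{2}$$

If $P_H$ is the walk on $H$, then $P^{n+r-1}(w,w')=|H|\,P_H^r(w_n,w'_1)\,\pi_{w'}$ for $r\geq1$. Hence $B(d,n)$ satisfies $(\star)$ with $m=n$ and $\kappa=1$.

For general $H$ put $\ell=\lceil(\ln n)^2\rceil$. Since $P_H^r$ converges geometrically, for large $n$ there is $\kappa=1+O(n^{-2})$ with

$$\kappa^{-1}\le|H|\,P_H^r(a,b)\le\kappa\quad\text{for all }a,b\text{ and all }r\ge\ell.\tag{3}$$

So $G_n$ satisfies $(\star)$ with this $\kappa$ and $m=n+\ell-1$.

**Remark 1.** All asymptotic statements are for $n\to\infty$ with $H$ fixed. We write $\eta(p)=p\ln(1/p)$, with $\eta(0)=0$. Note that $2\eta(1/2)=\ln2$ and $\max\eta=1/e$.

## III. Related work and shortcomings

A trajectory that starts in $S$ and ends outside $S$ must leave $S$ at some step. Under $(\star)$ this gives

$$mQ(S)\ge\kappa^{-1}\pi(S)\pi(S^c).\tag{4}$$

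This is the all-pairs routing bound [2], [4] in probabilistic form. For $B(d,n)$ it yields $\mathrm{bw}\ge(\tfrac12-o(1))\,dN/n$.

A better choice of paths does not improve the constant $\frac12$. If all ordered pairs are routed with at most $\Lambda$ paths on each edge, the resulting bound is at most $N^2/(2\Lambda)$. Two words at undirected distance $k<n$ share a substring of length $n-k$, while almost all pairs share none longer than $3\log_dn$. The average distance is therefore $(1-o(1))n$, which forces $\Lambda\ge(1-o(1))\,nN/d$.

The standard spectral bound is weaker still. The second Laplacian eigenvalue of the undirected de Bruijn network has order $n^{-2}$ [7], so it gives only order $N/n^2$.

On the constructive side, bisections of order $N/n$ are given in [2], [4], and orderings with cutwidth of that order in [6]. The best bisections we know of are those of [5], which separate the words containing a prescribed substring from the others. They are for $d=2$ and a subsequence of dimensions, and they exceed (4) by the factor $2\ln2$. We know of no asymptotically matching bounds for the cutwidth or the treewidth.

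In summary, (4) compares the chain at only two times. The eigenvalue $\mu_S$ measures the probability of remaining in $S$ over a long stretch, and this is the additional information we use.

## IV. New lower bounds

Throughout this section $P$ is any irreducible chain satisfying $(\star)$.

### A. Bound based on the eigenvalue equality

**Lemma IV.1.** *Let $0\le B\le P$ and $\mu=r(B)$. Let $x\ge0$ satisfy $xB=\mu x$ and $x\mathbf 1=1$. Then*

$$1-\mu=x(P-B)\mathbf 1,\qquad \mu^mx\le\kappa\pi.\tag{5}$$

*In particular, $\mu_S^m\le\kappa\pi(S)$ for every non-empty $S$.*

*Proof.* The equality is (1) with $A=P$ and $x_A=\mathbf 1$. Directly, $xP\mathbf 1=1$ and $xB\mathbf 1=\mu$. Next,

$$\mu^mx=xB^m\le xP^m\le\kappa\pi.$$

For the last claim take $B=P_S$ and sum the coordinates in $S$. ∎

**Lemma IV.2.** *Let $S_1,\dots,S_k$ be a partition of $V$ with flow $F$. If $\max_a\mu_{S_a}\le t\le1$, then*

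$$F\ge2\kappa^{-1}\,t^m(1-t).$$

*Proof.* Let $E$ keep the entries $p_{ij}$ with $i\in S_a$, $j\in S_b$ and $a<b$, and be zero elsewhere. After reversing the numbering of the parts if necessary, we have $\pi E\mathbf 1\le F/2$.

The matrix $P-E$ is block triangular, so $r(P-E)=\max_a\mu_{S_a}\le t$. Also $r(P)=1$. By continuity of the spectral radius, $r(P-zE)=t$ for some $z\in[0,1]$. Apply (5) to $B=P-zE$:

$$t^m(1-t)=z\,t^mxE\mathbf 1\le\kappa\,\pi E\mathbf 1\le\kappa F/2.\qquad∎$$

**Theorem IV.3.** *Let $S\subseteq V$ and $p=\max\{\pi(S),\pi(S^c)\}$. Then*

$$Q(S)\ge p\left(1-(\kappa p)^{1/m}\right).\tag{6}$$

*Proof.* If $\kappa p\ge1$ there is nothing to prove. Otherwise put $t=(\kappa p)^{1/m}$. Lemma IV.1 gives $\mu_S\le t$ and $\mu_{S^c}\le t$. Now apply Lemma IV.2 to the partition $S,S^c$, whose flow is $2Q(S)$. ∎

**Corollary 1.** *If $P^m=\mathbf 1\pi$, then $\phi(P)\ge1-2^{-1/m}$.*

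*Proof.* Let $\pi(S)=1-p\le\frac12$ and $t=p^{1/m}$. By (6),

$$\frac{Q(S)}{\pi(S)}\ge\frac{t^m(1-t)}{1-t^m}=\frac1{t^{-1}+\dots+t^{-m}}.$$

The right side increases with $t$ and equals $1-2^{-1/m}$ when $p=\frac12$. ∎

**Remark 2.** For $\kappa=1$ both bounds are attained, for every $m$. Consider the success-run chain on $\{0,\dots,m\}$. It moves from $i$ to $\min(i+1,m)$ with probability $t$, and to $0$ otherwise. Its state after $m$ steps does not depend on the start, so $P^m=\mathbf 1\pi$. For $S=\{m\}$ we have $\pi(S)=t^m$ and $Q(S)=t^m(1-t)$. This is equality in (6) whenever $t^m\ge\frac12$, and in Corollary 1 when $t^m=\frac12$.

**Remark 3.** The function $t^m(1-t)$ and its maximum

$$q_m=\frac{m^m}{(m+1)^{m+1}}\sim\frac1{em}$$

are familiar from the sharp local lemma for $m$-dependent sequences [10], [11]. Lemma IV.2 can be read as an eigenvalue form of that result, with the crossings in one direction as the bad events.

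### B. Bound involving the eigenvectors of both sides

Lemma IV.2 shows that one side of a small cut has a large eigenvalue. To show that only one side does, we pair the left eigenvector of one side with the right eigenvector of the other.

**Lemma IV.4.** *If $\mu_S\ge t$ and $\mu_{S^c}\ge t$ for some $t>0$, then $mQ(S)\ge\kappa^{-3}t^{m+1}$.*

*Proof.* Choose $x\ge0$ supported in $S$ and $y\ge0$ supported in $S^c$ with

$$xP_S=\mu_Sx,\quad x\mathbf 1=1,\qquad P_{S^c}\,y=\mu_{S^c}\,y,\quad\pi y=1.$$

Let $E$ keep the entries of $P$ in $S\times S^c$, so that $\pi E\mathbf 1=Q(S)$. Then $xP=\mu_Sx+xE$, and by induction

$$xP^m=\mu_S^mx+\sum_{k=0}^{m-1}\mu_S^k\,xEP^{m-1-k}.$$

Multiply on the right by $y$. Since $xy=0$, condition $(\star)$ gives

$$\kappa^{-1}\le xP^my=\sum_{k=0}^{m-1}(\mu_S^kx)\,E\,(P^{m-1-k}y).\tag{7}$$

By (5), $\mu_S^kx\le\kappa\mu_S^{k-m}\pi\le\kappa t^{k-m}\pi$. Also $Py\ge ty$, so

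$$t^{k+1}P^{m-1-k}y\le P^my\le\kappa\mathbf 1.$$

Hence each of the $m$ terms in (7) is at most $\kappa^2t^{-m-1}Q(S)$. ∎

Consider a tree whose leaves are the states. Deleting an internal node partitions the leaves into sets, which we call the *branches* at that node. The next proof uses the orientation argument familiar from the theory of tangles [12].

**Theorem IV.5.** *Suppose that $\kappa\pi_i\le1/e$ for all $i$. Then every tree with leaf set $V$ has an internal node whose branches form a partition with flow at least $2\kappa^{-3}q_m$.*

*Proof.* Put $t=m/(m+1)$. Then $t^m>1/e$ and

$$t^m(1-t)=t^{m+1}/m=q_m.$$

Since $|V|\ge3$, internal nodes exist. Suppose that the flow at each of them is less than $2\kappa^{-3}q_m$.

By Lemma IV.2, each internal node has a branch $S$ with $\mu_S>t$. This branch is not a single state, because $\mu_{\{i\}}^m\le\kappa\pi_i<t^m$. Draw an arrow from the node along the edge leading to that branch. The arrow ends at another internal node.

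The internal nodes span a tree, which has fewer edges than nodes. So some edge carries two opposite arrows. This edge splits $V$ into $S$ and $S^c$ with $\mu_S>t$ and $\mu_{S^c}>t$. Lemma IV.4 gives $Q(S)\ge\kappa^{-3}q_m$. At the end of the edge where $S$ is a branch, the flow is at least $Q(S)+Q(S^c)=2Q(S)$. This is a contradiction. ∎

## V. Application of the results to de Bruijn, Kautz and shuffle-exchange networks

We first construct cuts that match the bounds. We use the substring idea of [5], but with many long substrings in place of one. This gives cuts of every size in every dimension, and it makes them nested. The block estimate below is of the kind used for hitting times of mixing processes [13].

**Lemma V.1.** *The vertices of $G_n$ can be ordered so that, uniformly over all initial segments $S$,*

$$nQ(S)\le\eta(\pi(S))+o(1).$$

*Proof.* Take $\ell$ and $\kappa$ from (3). Let $W$ be any set of $\ell$-letter walks in $H$, and let $T_W$ be the set of vertices of $G_n$ with no substring in $W$. We first prove the estimate for $T_W$, uniformly in $W$.

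Let $\xi_1,\xi_2,\dots$ be the stationary walk on $H$. Call position $i$ *marked* if $\xi_i\cdots\xi_{i+\ell-1}\in W$. Suppose an event $\mathcal A$ depends on the marks at positions up to $a$, and $\mathcal A'$ on those from $a+2\ell$ onwards. Then (3) and the Markov property give

$$\Pr(\mathcal A\cap\mathcal A')\le\kappa\Pr(\mathcal A)\Pr(\mathcal A').\tag{8}$$

Let $u_k$ be the probability that $k$ given consecutive positions are unmarked, with $u_0=1$. Then $v_k=u_k-u_{k+1}$ is the probability of $k$ unmarked positions followed by a marked one. The sequence $v_k$ is non-increasing and has sum at most $1$, so $v_k\le1/(k+1)$. With $h=n-\ell+1$ we have

$$\pi(T_W)=u_h,\qquad Q(T_W)=v_h.$$

Put

$$J=\lceil\sqrt n\,\rceil,\qquad K=\lfloor h/(J+2\ell)\rfloor-1,\qquad g=K(J+2\ell).$$

Then $J+2\ell\le h-g<2(J+2\ell)$.

Fix $0\le j<J$. In the event defining $v_h$, retain only the conditions on positions $1,\dots,g$ and $h-j+1,\dots,h+1$. By (8), $v_h\le\kappa u_gv_j$. Summing over $j$ gives

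$$Jv_h\le\kappa\,u_g(1-u_J).\tag{9}$$

The positions $1,\dots,g$ contain $K$ blocks of length $J$ separated by gaps of length $2\ell$. Repeated use of (8) gives

$$u_g\le(\kappa u_J)^K\le\kappa^Ke^{-K(1-u_J)}.$$

If $u_g=0$, then $v_h=0$ by (9). Otherwise take logarithms and substitute in (9). In both cases

$$JK\,v_h\le\kappa\left(\eta(u_g)+K\ln\kappa\right).$$

Now $JK\sim n$, $K\ln\kappa\to0$ and $0\le u_g-u_h\le(h-g)/g\to0$. Since $\eta$ is uniformly continuous on $[0,1]$, we get $nQ(T_W)\le\eta(\pi(T_W))+o(1)$, uniformly in $W$.

Next, start with $W$ empty and insert all the $\ell$-letter walks one at a time. The set $T_W$ shrinks from the whole vertex set to the empty set. Each insertion removes mass at most $nd^{1-\ell}=o(1/n)$. List the vertices in the reverse order of their removal, breaking ties arbitrarily. Every initial segment then differs from some $T_W$ by a set of mass $o(1/n)$. Moving one vertex $i$ across a cut changes $Q$ by at most $\pi_i$, and the lemma follows. ∎

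**Theorem V.2.** *Uniformly in $0\le k\le N$, with $p=\max(k,N-k)/N$, the network $G_n$ satisfies*

$$\min_{|S|=k}c(S)=\left(2p\ln\frac1p+o(1)\right)\frac{dN}{n}.\tag{10}$$

*Moreover,*

$$\mathrm{bw}(G_n)\sim\ln2\cdot\frac{dN}n,\qquad\mathrm{cw}(G_n)\sim\frac2e\cdot\frac{dN}n,\qquad\mathrm{tw}(G_n)\sim\mathrm{pw}(G_n)\sim\frac2e\cdot\frac Nn.$$

*Proof.* Recall that $(\star)$ holds with $m\sim n$ and $\kappa\to1$. The hypothesis of Theorem IV.5 holds for large $n$.

*Cuts of a given size.* Theorem IV.3 gives $nQ(S)\ge\eta(p)-o(1)$, uniformly for $p\in[\frac12,1]$. For the upper bound take the initial segment of size $pN$ in Lemma V.1, or its complement. By (2) this proves (10), and hence the formula for the bisection width.

*Cutwidth.* The upper bound follows from Lemma V.1 and $\eta\le1/e$. For the lower bound take an optimal ordering $i_1,\dots,i_N$, with initial segments $S_k$. Form a path $a_2,\dots,a_{N-1}$ and attach $i_k$ as a leaf to $a_k$. Attach $i_1$ to $a_2$ and $i_N$ to $a_{N-1}$. The branches at $a_k$ are $S_{k-1}$, $\{i_k\}$ and $S_k^c$. By (2) their flow is at most $\mathrm{cw}(G_n)/(dN)+1/N$. Theorem IV.5 gives

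$$\mathrm{cw}(G_n)\ge2\kappa^{-3}q_m\,dN-d\sim\frac2e\cdot\frac{dN}n.$$

*Lower bound on treewidth.* Take a tree decomposition of $G_n$ with bags of size at most $b$. For each arc of $G_n$, attach a new leaf to a node whose bag contains both ends of the arc. Keep only the smallest subtree containing the new leaves. Its leaf set is the vertex set of $G_{n+1}$.

A transition of the walk on $G_{n+1}$ is a pair of consecutive arcs $(i,j),(j,k)$ of $G_n$. In stationarity the middle vertex $j$ is uniform. Suppose the two arcs lie in different branches at a node $a$. Then $a$ lies on the path between their attachment nodes, both of whose bags contain $j$. So $j$ belongs to the bag of $a$. The flow at every internal node is therefore at most $b/N$. Theorem IV.5, applied to $G_{n+1}$, gives $b\ge(2/e-o(1))N/n$.

*Upper bound on pathwidth.* We use the usual passage from a graph to its line graph, as in [14]. Take an ordering of $G_{n-1}$ of optimal cutwidth. Let the $k$-th bag consist of the arcs whose two ends have positions $k',k''$ with $k'\le k\le k''$. Each arc lies in an interval of bags, and two arcs with a common end share a bag. This is a path decomposition of $G_n$ with bags of size at most $\mathrm{cw}(G_{n-1})+2d$. As $G_{n-1}$ has $N/d$ vertices,

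$$\mathrm{tw}(G_n)\le\mathrm{pw}(G_n)\le(2/e+o(1))N/n.\qquad∎$$

**Corollary 2.** *The shuffle-exchange network satisfies*

$$\mathrm{bw}(SE_n)\sim\ln2\cdot\frac{2^n}n,\qquad\mathrm{cw}(SE_n)\sim\frac2e\cdot\frac{2^n}n.$$

*Proof.* We use the two standard relations between these networks [2]. The arcs of $B(2,n)$ leaving $w$ go to $\sigma w$ and to the exchange partner of $\sigma w$. Route the first along the shuffle edge of $w$, and the second along that edge followed by an exchange edge. Each edge of $SE_n$ is used twice. So every cut in $SE_n$ is at least half as large as the same cut in $B(2,n)$, and Theorem V.2 gives both lower bounds.

Contracting the exchange edges of $SE_n$ gives $B(2,n-1)$. A bisection of the latter lifts to a bisection of $SE_n$ with the same number of cut edges. An ordering lifts by placing exchange partners next to each other, which raises the cutwidth by at most $3$. This gives both upper bounds. ∎

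**Remark 4.** For de Bruijn networks the lower bound has no error term. By (2) and (6), $c(S)\ge2d^{n+1}p(1-p^{1/n})$ for all $d$, $n$ and $S$. In particular, for every $n$,

$$\mathrm{bw}(B(2,n))\ge2^{n+1}(1-2^{-1/n}),\qquad\mathrm{bw}(SE_n)\ge2^n(1-2^{-1/n}).$$

Corollary 1 and Theorem V.2 also determine the isoperimetric number of $B(d,n)$:

$$\min_{0<|S|\le N/2}\frac{c(S)}{|S|}\sim\frac{2d\ln2}{n}.$$

**Remark 5.** The ratio $\mathrm{cw}/\mathrm{bw}$ tends to $2/(e\ln2)\approx1.06$, while the leading term of (10) is largest at $p=\frac12$. So for large $n$ no ordering has all its initial segments optimal, in contrast with the hypercube.

## VI. Other improvements over [8], [9]

For an irreducible stochastic matrix on $s\ge2$ states, let $\Delta(P)$ be the least value of $\mathrm{Re}(1-\lambda)$ over its eigenvalues $\lambda\ne1$. Let $\Gamma(s)$ be the infimum of $\phi/\Delta$ over the doubly stochastic ones. Mehta and Schulman [8] placed $\Gamma(s)$ between a constant multiple of $1/s$ and $1/\sqrt s$, and left its order open. Mehta [9] proved $\phi\ge\Delta/(15s)$ and proposed matrices that would give $\Gamma(s)\le2/s$ if their entries are non-negative.

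### A. Matrices whose other eigenvalues vanish

The constructions just mentioned have all non-Perron eigenvalues equal to zero. Among stochastic matrices with this property, Section IV gives the least expansion exactly.

**Corollary 3.** *Among irreducible stochastic $s\times s$ matrices whose eigenvalues other than $1$ all vanish, the minimum of $\phi$ is $1-2^{-1/(s-1)}$.*

*Proof.* Such a matrix acts nilpotently on the $(s-1)$-dimensional space of row vectors with sum zero. Hence $P^{s-1}=\mathbf 1\pi$. Apply Corollary 1 and Remark 2 with $m=s-1$. ∎

### B. Doubly stochastic matrices

The extremal chain of Remark 2 is not doubly stochastic. It can be made so by choosing the reset level at random.

**Theorem VI.1.** *For every $s\ge2$,*

$$\frac1{2(s-1)}\le\Gamma(s)\le\frac2s.$$

*The lower bound on $\phi/\Delta$ holds for all irreducible stochastic matrices.*

*Proof.* Let $\zeta_1,\zeta_2,\dots$ be independent with values in $\{1,\dots,s\}$ and

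$$\Pr(\zeta_k>j)=\frac{s-j}{s-j+1},\qquad1\le j\le s.$$

These numbers decrease to $0$, so they define a distribution. Consider the chain $X_{k+1}=\min(X_k+1,\zeta_{k+1})$ on $\{1,\dots,s\}$. Since $X_0+s-1\ge s$, we have

$$X_{s-1}=\min_{0\le k\le s-2}(\zeta_{s-1-k}+k),$$

whatever the value of $X_0$. For $1\le j<s$ this gives

$$\Pr(X_{s-1}>j)=\prod_{i=1}^j\frac{s-i}{s-i+1}=\frac{s-j}s.$$

So every entry of $P^{s-1}$ equals $1/s$. Therefore $P$ is irreducible and doubly stochastic, and $\Delta=1$.

Take $j=\lfloor s/2\rfloor$. The only transition out of $\{1,\dots,j\}$ is $j\to j+1$, so

$$\phi\le\frac{s-j}{j(s-j+1)}.$$

This equals $1/(j+1)$ if $s=2j$, and $(j+1)/(j(j+2))$ if $s=2j+1$. Both are at most $2/s$.

For the lower bound, let $h_{ij}$ be the mean hitting time of $j$ from $i$, with $h_{ii}=0$. Kemeny's identity (see [15]) states that, for a finite irreducible chain,

$$\sum_{i,j}\pi_i\pi_jh_{ij}=\sum_{\lambda\ne1}\frac1{1-\lambda},$$

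with eigenvalues counted by algebraic multiplicity. The right side is at most $(s-1)/\Delta$.

Let $i\in S$ and $j\notin S$. The chain completes round trips from $i$ to $j$ and back at long-run rate $1/(h_{ij}+h_{ji})$. Each round trip contains an exit from $S$, and exits occur at rate $Q(S)$. Hence $h_{ij}+h_{ji}\ge1/Q(S)$. Summing with weights $\pi_i\pi_j$ gives

$$\frac{\pi(S)\pi(S^c)}{Q(S)}\le\frac{s-1}\Delta.$$

For $\pi(S)\le\frac12$ this yields $Q(S)/\pi(S)\ge\Delta/(2(s-1))$. ∎

## VII. Conclusion

Comparing the Perron-Frobenius eigenvalue of a chain with that of the chain weakened along a cut gives a sharp isoperimetric inequality. With a second pairing of eigenvectors, it fixes the leading constants of the bisection width and cutwidth of the de Bruijn, Kautz and shuffle-exchange networks, and of the treewidth of the first two. We have not determined the exact widths for finite $n$, the constant for the treewidth of the shuffle-exchange network, or the constant in $\Gamma(s)=\Theta(1/s)$. Another direction is to find the sharp bound for partitions into more than two equal parts.

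## References

[1] P. Karmakar and S. Bhatnagar, "On the function approximation error for risk-sensitive reinforcement learning," arXiv preprint, 2016.

[2] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

[3] C. F. Bornstein, A. Litman, B. M. Maggs, R. K. Sitaraman and T. Yatzkar, "On the bisection width and expansion of butterfly networks," *Theory Comput. Syst.*, vol. 34, 2001.

[4] J. Rolim, P. Tvrdík, J. Trdlička and I. Vrťo, "Bisecting de Bruijn and Kautz graphs," *Discrete Appl. Math.*, vol. 85, 1998.

[5] R. Feldmann, B. Monien, P. Mysliwietz and S. Tschöke, "A better upper bound on the bisection width of de Bruijn networks," in *Proc. STACS*, 1997.

[6] A. Raspaud, O. Sýkora and I. Vrťo, "Cutwidth of the de Bruijn graph," *RAIRO Inform. Théor. Appl.*, vol. 29, 1995.

[7] C. Delorme and J.-P. Tillich, "The spectrum of de Bruijn and Kautz graphs," *European J. Combin.*, vol. 19, 1998.

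[8] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," in *Proc. SODA*, 2020.

[9] J. C. Mehta, *Combinatorial and Algebraic Properties of Nonnegative Matrices*. Ph.D. thesis, California Institute of Technology, 2022.

[10] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.

[11] T. M. Liggett, R. H. Schonmann and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[12] N. Robertson and P. D. Seymour, "Graph minors. X. Obstructions to tree-decomposition," *J. Combin. Theory Ser. B*, vol. 52, 1991.

[13] A. Galves and B. Schmitt, "Inequalities for hitting times in mixing dynamical systems," *Random Comput. Dynam.*, vol. 5, 1997.

[14] D. J. Harvey and D. R. Wood, "The treewidth of line graphs," *J. Combin. Theory Ser. B*, vol. 132, 2018.

[15] M. Levene and G. Loizou, "Kemeny's constant and the random surfer," *Amer. Math. Monthly*, vol. 109, 2002.
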